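\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{var}

\title{A Short Derivation of Confidence Intervals\\
for the Entropy of an Energy Landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ruggedness of a function of many variables can be summarized by the
entropy of its basins of attraction, weighted by depth, and this entropy can
be estimated by local descent from random starting points. Is the error of
the estimate Gaussian? Is there a bias? Can an error bar be read off from a
single run? The main theorem of Deng and Scales addresses these questions. We
give a short proof in which one identity reduces the error to an average of
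independent real variables and one inequality bounds its variance. No
covariance matrix, Jacobian or multivariate limit theorem is needed. The
printed theorem requires corrections, as we show by examples. Its
unbiasedness and its confidence level hold only in the limit of large
populations, its error bar can vanish, and its variance formula belongs to an
estimate whose normalization is held fixed. We prove the limiting statements
for that estimate and for the normalized one together, with the original
error bar and with no nondegeneracy assumption.
\end{abstract}

\section{How Accurate Is a Sampled Entropy?}

Suppose that a bounded function $F$ on a model space has finitely many
isolated local minima. Deng and Scales \cite{DS} measure its complexity by an
entropy that accounts for the volumes and the depths of the basins. Their
main theorem \cite[Theorem 2]{DS} says that a sampled version of this entropy
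is approximately normal, unbiased and consistent, and it supplies a
confidence interval. That theorem is the subject of this paper.

\subsection{Random Search as Sampling}

In an \emph{ideal random hill-climbing} search, $K$ starting models are drawn
independently and uniformly, and each descends exactly to a local minimum.
Number the minima $1,\dots,n$. The search then returns independent labels
$I_1,\dots,I_K$ with $\Pr(I_j=i)=p_i$, where $p_i$ is the relative volume of
the $i$th basin. As in the proof in \cite{DS}, every $p_i$ is taken to be
positive.

The estimate is more than the entropy of the observed frequencies. These are
first multiplied by depth weights, which depend on the set of minima found,
and then divided by a random normalizing sum.

\subsection{Error Analyses of Entropy Estimates}

Basharin \cite{Basharin} proved asymptotic normality when there are no
weights. Paninski \cite{Paninski} based the unweighted theory on an exact
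expansion: the error is a sample mean minus a relative entropy, and the
latter is bounded by a $\chi^2$ statistic. Gabrielli, Galves and Guiol
\cite{GGG} used this device for dependent samples, and Miao and Yu
\cite[Section 4]{MY} used it for growing alphabets.

For frequencies that have been transformed and renormalized, the standard
route is the multivariate delta method. One proves joint normality of the
counts, differentiates through the normalization, and evaluates the
multinomial covariance matrix on the gradient. Zhang and Shi \cite{ZS} follow
this route for powers of the frequencies. By itself the method gives neither
the moments of the estimate nor the coverage of an interval whose limiting
variance estimate is zero.

Deng and Scales first approximate each count by a normal variable. They then
linearize each term of the entropy and sum the covariances of all pairs of
terms. The remainder is discarded, and the weights and the normalization are
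treated as constants. We know of no later proof of their theorem.

Here we borrow the exact expansion of \cite{Paninski,GGG,MY}, and write it
for vectors that need not sum to one. For minima of equal depth our normality
argument is therefore the known one. The simplification in the general case
comes from observing that normalization, to first order, only changes one
constant in the sample mean, from $1$ to the entropy itself. Leaving that
constant free, we obtain both variances from one second moment and both
confidence intervals from one inequality.

The other ingredients are also familiar. The two bounds behind that
inequality are the ones used in \cite{DS}, and one of them is an instance of
the Bhatia--Davis inequality \cite{BD}. The variance of the normalized
estimate has the usual form for self-normalized importance sampling
\cite[Chapter 9]{Owen}. Controlling the moments of a bounded statistic by
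higher moments of the sample is classical \cite[Section 27.7]{Cramer}. None
of these results is assumed below.

\section{The Entropy and Its Estimates}

For a nonzero vector $w$ with nonnegative entries, put
\[
H(w)=-\sum_i w_i\ln w_i,\qquad L(w)=-\ln\min_{w_i>0}w_i,
\]
with $0\ln0=0$. If $w$ is a probability vector with $m$ nonzero entries, then
$0\le H(w)\le\ln m\le L(w)$. Moreover $H(w)=L(w)$ only if those entries are
equal.

\begin{definition}{\bf Landscape Entropy} {\rm\cite{DS}}\\
Let $d_i\ge0$ be the height of the $i$th minimum above the lowest one, and
let $\sigma$ be the arithmetic mean of the $d_i$. Set $v_i=e^{-d_i/\sigma}$,
or $v_i=1$ if $\sigma=0$. Define
\[
c=\Big(\sum_i v_ip_i\Big)^{-1},\qquad q_i=c\,v_ip_i,\qquad C=H(q).
\]
\label{def:entropy}
\end{definition}

Thus $0<v_i\le1$ and $c\ge1$, with $c=1$ exactly when all minima have the
same depth. We write
\[
\ell_i=-\ln q_i,\qquad L=L(q),\qquad p_m=\min_i p_i,\qquad
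\av{f}=\sum_i q_if_i,
\]
and multiply vectors entry by entry. In this notation $C=\av{\ell}$ and
$0\le\ell_i\le L$.

\begin{definition}{\bf Normalized and Frozen Estimates}\\
Let $k_i$ of the $K$ descents end at the $i$th minimum, and put $x_i=k_i/K$.
Apply Definition~\ref{def:entropy} to the minima found, with $x_i$ in place
of $p_i$, to obtain $\hat v_i$, $\hat c$, $\hat q_i$ and the \emph{normalized
estimate} $\hat C=H(\hat q)$. Set $\hat q_i=0$ for minima not found. The
\emph{frozen estimate} keeps the true weights and normalization:
\[
\tilde q_i=c\,v_ix_i,\qquad \tilde C=H(\tilde q).
\]
\end{definition}

The estimate defined in \cite{DS} is $\hat C$, whereas the computation in the
appendix of \cite{DS} concerns $\tilde C$. We treat both.

\section{Confidence Intervals}

The first theorem says that each error is a sample mean, up to a remainder of
order $1/K$. The proofs of both theorems are in the appendix.

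\begin{theorem}
Put $r_i=x_i/p_i$ and $\eta=\max_i|r_i-1|$. For a real constant $a$, let
\[
T_a=\av{(r-1)(\ell-a)},\qquad V_a=\av{cv(\ell-a)^2}-(C-a)^2 .
\]
\begin{enumerate}
\item $T_a$ is the average of $K$ independent copies of a bounded variable
with mean $0$ and variance $V_a$.
\item For every outcome of the search,
\[
|\tilde C-C-T_1|\le\eta^2,\qquad |\hat C-C-T_C|\le(16+6L)\,\eta^2 .
\]
\item $E[\eta^4]\le 3n/(p_m^4K^2)$.
\end{enumerate}
\label{th:linear}
\end{theorem}

We can now state the theorem of Deng and Scales in precise form.

\begin{theorem}
Fix $F$ and $0<\alpha<1$, and choose $\beta$ with $\Pr(|z|\le\beta)=1-\alpha$
for a standard normal $z$. Let $(C^*,V)$ be either $(\tilde C,V_1)$ or
$(\hat C,V_C)$, where explicitly
\[
V_1=\sum_i c\,v_iq_i(1+\ln q_i)^2-(1-C)^2,\qquad
V_C=\sum_i c\,v_iq_i(C+\ln q_i)^2 .
\]
The following hold as $K\to\infty$.
\begin{enumerate}
\item $\sqrt K\,(C^*-C)$ converges in distribution to $N(0,V)$, a point mass
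if $V=0$, and
\[
E[C^*]=C+O(K^{-1}),\qquad \var(C^*)=\frac VK+O(K^{-3/2}).
\]
\item $C^*$ is asymptotically unbiased, and $C^*\to C$ almost surely.
\item Let $\hat q_{\min}$ be the least nonzero $\hat q_i$. The number
\begin{equation}
\delta^2=\frac cK\big(1-(2+\ln\hat q_{\min})\,\hat C\big)
-\frac{(1-\hat C)^2}{K}
\label{eq:delta}
\end{equation}
is zero if $c=1$ and all nonzero counts $k_i$ are equal, and is positive
otherwise. With $\delta\ge0$,
\[
\lim_{K\to\infty}\Pr\big(|C^*-C|\le\beta\delta\big)\ge1-\alpha .
\]
\end{enumerate}
\label{th:main}
\end{theorem}

\begin{remark}
The variance $V_1/K$ and the error bar \eqref{eq:delta} are exactly those
printed in \cite{DS}. Read literally, the statement there makes four further
claims: the bias is exactly zero, $\delta$ is always positive, the confidence
level is reached once $Kp_m\ge5$, and $V_1/K$ is the variance of $\hat C$. We
do not prove these, because all four are false (Section~\ref{sec:test}).
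\end{remark}

\begin{remark}
The coverage statement also holds if \eqref{eq:delta} is evaluated with the
observable $\hat c$ in place of $c$. It holds as well with
$\tilde q,\tilde C$ in place of $\hat q,\hat C$, a negative $\delta^2$
counting as a failure. Indeed, these changes preserve the limit of
$K\delta^2$. When that limit is positive the proof uses nothing else about
$\delta$, and when it is zero all the versions coincide.
\end{remark}

\section{Three Test Landscapes}
\label{sec:test}

Any list of basin volumes and depths is realized on $[0,1]$ by a row of
V-shaped wells with a common rim height. Call a landscape \emph{balanced} if
all volumes are equal and all depths are equal. In that case $c=1$,
$C=\ln n$ and $\hat q=\tilde q=x$, so the first two examples apply to both
estimates.

\begin{example}
On a balanced landscape with $n\ge2$ we always have $\hat C\le\ln n=C$. With
positive probability all descents end in one well, and then $\hat C=0$ and
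$\delta=0$. Hence, for every $K$, the estimate is biased and the error bar
can vanish.
\end{example}

\begin{example}
Take a balanced landscape with $n$ even and $K=11n/2$, so that $Kp_m=5.5$.
The counts are integers, so $|r_i-1|\ge1/11$ for all $i$. The function
$\phi(t)=t\ln t-t+1$ decreases strictly to $0$ on $[0,1]$ and increases
strictly afterwards. Since $\av{r}=1$, every outcome satisfies
\[
C-\hat C=\av{r\ln r}=\av{\phi(r)}\ge\min\{\phi(10/11),\phi(12/11)\}>0 .
\]
On the other hand $\hat C\le L(\hat q)\le\ln K$, so
$K\delta^2=\hat C\,(L(\hat q)-\hat C)\le(\ln K)^2$. For any fixed $\beta$ and
large $n$, the interval therefore contains $C$ with probability zero. Using a
larger half-integer than $5.5$ rules out any other constant in place of $5$.
This is an instance of the bias-dominated regime described in
\cite{Paninski}.
\end{example}

\begin{example}
Two minima of different depths have weights $v=(1,e^{-2})$. Choose
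$p=(1,e^2)/(1+e^2)$, so that $q=(1/2,1/2)$ and $\av{cv}=\cosh^2 1$. Then
\[
V_C=0,\qquad V_1=(1-\ln2)^2\sinh^2 1>0 .
\]
By Theorem~\ref{th:main}, $V_1/K$ is not the variance of $\hat C$, even to
leading order.
\end{example}

\section{Conclusions}

The sampling error of the landscape entropy is governed by the scalar average
$T_a$, with $a=1$ for the frozen estimate and $a=C$ for the normalized one.
The two variances can differ, but the error bar of Deng and Scales
asymptotically dominates both. Their interval is thus valid in the limit for
the estimate that is computed in practice.

These conclusions concern a fixed landscape and exact descents. When the
number of minima is comparable to the population, the bias can exceed the
error bar.

\appendix

\section{Proofs of the Error Estimates}

We use three textbook facts. The average of $K$ independent copies of a
bounded real variable with mean $0$ and variance $V$ tends to $0$ almost
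surely (strong law). After multiplication by $\sqrt K$ it tends in
distribution to $N(0,V)$ (central limit theorem). If $X_K\to X$ in
distribution, and $A_K,B_K$ tend in probability to constants $A,B$, then
$A_KX_K+B_K\to AX+B$ in distribution (Slutsky's lemma).

\subsection{Proof of Theorem~\ref{th:linear}}

\begin{enumerate}
\item
Let $Y_j=c\,v_{I_j}(\ell_{I_j}-a)$. Since $cv_i=q_i/p_i$, this variable has
mean $C-a$ and second moment $\av{cv(\ell-a)^2}$, and the average of
$Y_1,\dots,Y_K$ is $\av{r(\ell-a)}=T_a+(C-a)$.

\item
Let $\phi(t)=t\ln t-t+1$. From $1-1/t\le\ln t\le t-1$ and $\phi(0)=1$ we get
$0\le\phi(t)\le(t-1)^2$ for $t\ge0$. For any vector $s\ge0$ we have
$H(qs)=\av{s\ell}-\av{s\ln s}$, that is,
\begin{equation}
H(qs)-C=\av{(s-1)(\ell-1)}-\av{\phi(s)} .
\label{eq:identity}
\end{equation}
As $\tilde q=qr$, the choice $s=r$ gives the first bound.

For the second, note that $|T_C|\le L\eta$. If $\eta>1/2$, then
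$|\hat C-C-T_C|\le L+L\eta\le6L\eta^2$, because $C$ and $\hat C$ lie in
$[0,\ln n]\subset[0,L]$. If $\eta\le1/2$, every minimum has been found. Hence
$\hat v=v$ and $\hat q=qs$, where $s=r/S$ and $S=\av{r}$. Both $s-1$ and
$\ell-C$ have average zero, so
\[
\av{(s-1)(\ell-1)}=\av{(s-1)(\ell-C)}=\av{r(\ell-C)}/S=T_C/S .
\]
Since $|S-1|\le\eta\le1/2$, we have $|T_C/S-T_C|\le2L\eta^2$ and
$|s_i-1|\le4\eta$. Now \eqref{eq:identity} gives
$|\hat C-C-T_C|\le(2L+16)\eta^2$.

\item
The variable $K(x_i-p_i)$ is a sum of $K$ independent centered variables
bounded by $1$. In its fourth power, only the at most $3K^2$ terms whose
indices pair up can have nonzero mean. Thus
$E[(r_i-1)^4]\le3/(p_i^4K^2)$, and we sum over $i$. \hfill$\Box$
\end{enumerate}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{enumerate}
\item
By Theorem~\ref{th:linear}, $C^*-C=T+R$, where $T$ is a centered sample mean
of variance $V/K$ and $E[R^2]=O(K^{-2})$. The central limit theorem and
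Slutsky's lemma give the limit law. The Cauchy--Schwarz inequality gives
$E[R]=O(K^{-1})$ and $E[TR]=O(K^{-3/2})$, and hence the two moments.

\item
The bias tends to zero by part 1. By the strong law $x\to p$ almost surely.
So eventually every minimum is found, $\hat q$ and $\tilde q$ tend to $q$,
and $C^*\to C$.

\item
For a probability vector $w$, define
\[
\Delta(w)=c\,H(w)\big(L(w)-H(w)\big)+(c-1)\big(1-H(w)\big)^2 .
\]
Expanding shows that $K\delta^2=\Delta(\hat q)$, which tends to $\Delta(q)$
almost surely. Both terms of $\Delta(w)$ are nonnegative. The first vanishes
exactly when $w$ is uniform on its support, and then $H(w)\ne1$ because $e$
is not an integer. So $\Delta(w)=0$ exactly when $w$ is uniform on its
support and $c=1$. This proves the claim about the sign of $\delta^2$.

Since $v_i\le1$ and $\ell_i^2\le L\ell_i$,
\[
V_a\le c\,(LC-2aC+a^2)-(C-a)^2=c\,C(L-C)+(c-1)(C-a)^2 .
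\]
Taking $a=1$ or $a=C$ gives $V\le\Delta(q)$. If $\Delta(q)>0$, Slutsky's
lemma shows that $(C^*-C)/\delta$ tends in distribution to a centered normal
variable of variance $V/\Delta(q)\le1$. The limiting coverage is therefore at
least $1-\alpha$.

If $\Delta(q)=0$, the landscape is balanced. Then $\hat C=\tilde C$ and
$T_1=0$, so $|C^*-C|\le\eta^2$. For $n=1$ the error is zero. For $n\ge2$ and
$\eta<1$, put $t=1-\min_i r_i$. The numbers $r_i-1$ are at least $-t$ and sum
to zero, so $\eta\le nt$, and
\[
K\delta^2\ge\hat C\,\big(L(\hat q)-\ln n\big)=-\hat C\ln(1-t)
\ge\hat C\eta/n .
\]
The interval thus contains $C$ whenever $\eta<1$ and
$nK\eta^3\le\beta^2\hat C$. The probability of this event tends to one,
because $\hat C\to\ln n>0$ and
$E[K\eta^3]\le K\,E[\eta^4]^{3/4}=O(K^{-1/2})$. \hfill$\Box$
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{DS}
H.~L. Deng and J.~A. Scales.
Characterizing the topography of multi-dimensional energy landscapes.
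arXiv:1405.2948, 2014.

\bibitem{Basharin}
G.~P. Basharin.
On a statistical estimate for the entropy of a sequence of independent random
variables. \emph{Theory Probab. Appl.}, 4:333--336, 1959.

\bibitem{Paninski}
L.~Paninski.
Estimation of entropy and mutual information.
\emph{Neural Computation}, 15:1191--1253, 2003.

\bibitem{GGG}
D.~Gabrielli, A.~Galves, and D.~Guiol.
Fluctuations of the empirical entropies of a chain of infinite order.
arXiv:cond-mat/0308508, 2003.

\bibitem{MY}
Y.~Miao and Z.~Yu.
Some asymptotic behaviors for the plug-in estimator of entropy.
arXiv:2409.19340, 2024.

\bibitem{ZS}
J.~Zhang and J.~Shi.
Asymptotic normality for plug-in estimators of generalized Shannon's entropy.
arXiv:2205.01022, 2022.

\bibitem{BD}
R.~Bhatia and C.~Davis.
A better bound on the variance.
\emph{Amer. Math. Monthly}, 107:353--357, 2000.

\bibitem{Owen}
A.~B. Owen.
\emph{Monte Carlo Theory, Methods and Examples}. Online book, 2013.

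\bibitem{Cramer}
H.~Cram\'er.
\emph{Mathematical Methods of Statistics}. Princeton University Press, 1946.

\end{thebibliography}

\end{document}
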